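# A Johnson-Lindenstrauss Lemma under Nonnegativity Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The inner products of $n$ unit vectors can be preserved to accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions. We determine what happens when the vectors are nonnegative and their images must be nonnegative too. Logarithmic dimension still suffices, but the optimal dimension for large $n$ is $\exp(\Theta(\varepsilon^{-1/2}))\log n$. For Gaussian kernel matrices it is $\exp(\Theta(\varepsilon^{-1/4}))\log n$. The upper bounds move the vectors almost isometrically to bounded random variables, which leads to a Frank-Wolfe problem with a controlled curvature constant. The lower bounds hold for all embeddings, including nonlinear and data-dependent ones. It follows that the usual Johnson-Lindenstrauss bound fails for the Hellinger distance on the probability simplex unless distances may be rescaled, and that no positive feature map matches random Fourier features. If the two arguments of the inner product may use different nonnegative maps, we show that $\mathrm{poly}(1/\varepsilon)\log n$ dimensions are enough.

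## 1 INTRODUCTION

The Johnson-Lindenstrauss (JL) lemma is the basic tool for compressing a Gram matrix (Johnson and Lindenstrauss, 1984), and its optimal dimension is well understood (Larsen and Nelson, 2017; Alon and Klartag, 2017; Jain, 2026). Its output has coordinates of both signs. This is an obstacle when the coordinates must be read as cluster memberships, square roots of probabilities, or attention features.

We study the version of the lemma that keeps the signs. Let $P$ be the Gram matrix of $n$ nonnegative unit vectors, and write $\|\cdot\|_{\max}$ for the largest absolute entry. The quantity of interest is

$$
k_\varepsilon(P):=\min\{k:\ \|P-WW^T\|_{\max}\le\varepsilon\ \text{ for some } W\in\mathbb R_+^{n\times k}\}. \tag{1}
$$

This is the number of clusters that symmetric nonnegative matrix factorization (SymNMF) needs in order to fit every entry of $P$. Is $k_\varepsilon(P)=O(\log n)$ for fixed $\varepsilon$? If so, is the dependence on $1/\varepsilon$ polynomial?

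Earlier work meets these questions in three settings.

- *Distributions.* Kyng et al. (2010) sought a JL lemma from the simplex to the simplex under the Hellinger distance, and proved one for a restricted class of smooth distributions. Abdullah et al. (2016) handled all distributions by shrinking the image into a small neighborhood of the uniform distribution. This preserves ratios of distances, but not the distances themselves.
- *Kernels.* Choromanski et al. (2021) replaced random Fourier features (Rahimi and Recht, 2007) by positive ones, whose worst-case variance is exponential in the squared radius of the data. Likhosherstov et al. (2022) reduced the variance within parametric families.
- *Factorization ranks.* At $\varepsilon=0$, the worst case of (1) is $n^2/2+O(n)$ (Lavi, 2026). Related approximate ranks have logarithmic bounds in terms of further parameters, such as the traces of given factors (Abbasi et al., 2023) or the weight of a decomposition into rectangles (Kol et al., 2014).

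To our knowledge, both questions have remained open for general $P$.

Our problem is suggested by the work of Zhao and Gordon (2018). They view SymNMF as an embedding that preserves inner products, and they show that a simplicial constraint on the factor bounds the curvature constant of the Frank-Wolfe (FW) algorithm. Problem (1) has no such constraint, although an intermediate step of our embedding satisfies a similar one, up to scale.

**Contributions.** The answer to the first question is yes, and the answer to the second is no. For small $\varepsilon$ and large $n$, the worst-case dimensions are as follows (Theorems 1 and 2).

| Input | Nonnegative approximation | Dimension |
|---|---|---|
| Any nonnegative unit vectors | $WW^T$ | $\exp(\Theta(\varepsilon^{-1/2}))\log n$ |
| Gaussian kernel matrix | $WW^T$ | $\exp(\Theta(\varepsilon^{-1/4}))\log n$ |
| Any nonnegative unit vectors | $UV^T$ | at most $\varepsilon^{-O(1)}\log n$ |

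All three upper bounds are attained by random maps drawn without looking at the data. Sec. 5 derives the consequences for the three settings above.

## 2 PRELIMINARY

### 2.1 NONNEGATIVE EMBEDDINGS

Let $\mathcal P_n$ be the set of Gram matrices of $n$ nonnegative unit vectors in $L^2(\mu)$, where $\mu$ is any $\sigma$-finite measure. Counting measure gives vectors in $\mathbb R_+^d$. Let $\mathcal G_n$ be the set of matrices $P_{ij}=\exp(-\|z_i-z_j\|^2)$ with $z_i\in\mathbb R^d$ and $d$ arbitrary. For $\mu=N(0,I_d)$, the positive features of Choromanski et al. (2021) satisfy

$$
x_\theta(\omega):=e^{\langle\omega,\theta\rangle-\|\theta\|^2},\qquad \langle x_\theta,x_{\theta'}\rangle=e^{-\|\theta-\theta'\|^2/2}. \tag{2}
$$

Hence $\mathcal G_n\subseteq\mathcal P_n$. We define $r_\varepsilon(P)$ as in (1), with $WW^T$ replaced by $UV^T$ for $U,V\in\mathbb R_+^{n\times k}$.

**Definition 1.** A *$(B,\delta)$-representation* of $P$ is a family of random variables $a_1,\dots,a_n\in[0,B]$ with $|\mathbb E\,a_ia_j-P_{ij}|\le\delta$ for all $i,j$.

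Both our upper and lower bounds on $k_\varepsilon$ pass through this notion. Throughout, $n\ge2$, logarithms are natural, and constants in $O(\cdot)$ are absolute. The letters $c,C$ denote positive absolute constants, and "small $\varepsilon$" means $0<\varepsilon\le\varepsilon_0$ for an absolute $\varepsilon_0$. Unmarked norms are $L^2$ norms.

### 2.2 Frank-Wolfe ALGORITHM

Let $f$ be convex and twice differentiable on a compact convex set $\mathcal D$. At step $t=0,1,\dots$, FW picks an extreme point $S_t$ minimizing $\langle\nabla f(X_t),S\rangle$ over $\mathcal D$, and sets $X_{t+1}=X_t+\frac{2}{t+2}(S_t-X_t)$. For $k\ge1$, the iterate $X_k$ is a convex combination of $k$ extreme points, and (Jaggi, 2013, Thm. 1)

$$
f(X_k)-\min_{\mathcal D}f\le\frac{2C_f}{k+2}. \tag{3}
$$

The curvature constant $C_f$ is at most the supremum of $\nabla^2f(X)[E,E]$ over $X\in\mathcal D$ and $E\in\mathcal D-\mathcal D$.

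## 3 DIMENSION REDUCTION UNDER NONNEGATIVITY CONSTRAINT

### 3.1 A GEOMETRIC PERSPECTIVE

A linear map cannot solve our problem. Suppose it sends $e_1,\dots,e_d$ to nonnegative vectors in $\mathbb R^k$ of squared norm at least $1-\varepsilon$. Their $\ell_1$ norms add, so the image of $d^{-1/2}\sum_je_j$ has squared norm at least $(1-\varepsilon)d/k$. This forces $k=\Omega(d)$.

Sampling the coordinates of an exact factorization also fails, because different vectors live at different scales and in different places. For example, a $(B,0)$-representation of $I_n$ has disjoint supports, so $B^2\ge n$.

We first remove the differences in scale. A *window of length $L$* is a measurable function $\psi:\mathbb R\to[0,1]$ that vanishes outside $[0,L]$. Add a coordinate $s>0$, and let $\nu$ be the product of $\mu$ and Lebesgue measure. For a nonnegative unit vector $x$, define

$$
F_x^\psi(\omega,s):=\frac{x(\omega)}{\sqrt s}\;\psi\!\left(\log\frac{s}{x(\omega)^2}\right), \tag{4}
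$$

with value $0$ where $x(\omega)=0$.

**Lemma 1.** *Let $\psi,\chi$ be windows of length $L$, and put $\rho(t)=\int\psi(u)\chi(u+t)\,du$. Then $0\le F_x^\psi\le1$, $\nu\{F_x^\psi>0\}\le e^L$, and*

$$
\langle F_x^\psi,F_y^\chi\rangle=\int_{xy>0}xy\;\rho\big(2\log(x/y)\big)\,d\mu .
$$

*Proof.* The function $F_x^\psi$ vanishes unless $x^2\le s\le e^Lx^2$, which gives the first two claims. For the third, substitute $u=\log(s/x^2)$, so that $ds/s=du$. ∎

The same substitution gives $\int F_x^\psi\,d\nu=\int e^{u/2}\psi(u)\,du$ for every unit vector $x$. Up to one common factor, the images are therefore probability densities. In other words, they satisfy a simplicial constraint.

**Remark.** Spreading a vector over many scales is the idea behind embezzling states (van Dam and Hayden, 2003) and quantum correlated sampling (Dinur et al., 2015). Vedaldi and Zisserman (2012) describe homogeneous kernels by functions of $\log(x/y)$, and obtain signed features from this description.

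### 3.2 ALGORITHM

It remains to bring vectors with different supports onto one probability space. We use a shared Poisson sample. This is a form of the correlated sampling of Broder (1997) and Kleinberg and Tardos (2002). Bessa et al. (2023) use related samples to estimate inner products with a nonlinear decoder.

> **Algorithm 1: Nonnegative embedding**
>
> **Input:** a window $\psi$ of length $L$, an accuracy $\eta$, and a dimension $k$.
>
> 1. Set $\lambda=\eta e^{-2L}/2$.
> 2. Draw independent Poisson processes $\Pi_1,\dots,\Pi_k$ of intensity $\lambda\nu$.
> 3. Map each $x$ to the vector with coordinates $(k\lambda)^{-1/2}\max_{\xi\in\Pi_h}F_x^\psi(\xi)$, $h=1,\dots,k$.

An empty maximum is $0$. For $x\in\mathbb R_+^d$, only points with $s\le e^L$ matter, so the random data are finite. To obtain two maps, we use two windows with the same processes.

**Lemma 2.** *Let $F,F'$ take values in $[0,1]$ and have supports of measure at most $e^L$. Let $\Pi$ be Poisson with intensity $\lambda\nu$, where $\lambda=\eta e^{-2L}/2$, and put $a_F=\lambda^{-1/2}\max_{\xi\in\Pi}F(\xi)$. Then $a_F^2\le2e^{2L}/\eta$ and $|\mathbb E\,a_Fa_{F'}-\langle F,F'\rangle|\le\eta$.*

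Proofs not given in the text are in Appendix A.

### 3.3 APPROXIMATION ANALYSIS

**Bound on the window length.** The exponents in our results come from the following choices.

**Lemma 3.** *Let $0<\eta<1$, and let $x,y$ be any nonnegative unit vectors.*

*(a) There is a window $\psi$ of length $2\pi\eta^{-1/2}$ with $|\langle F_x^\psi,F_y^\psi\rangle-\langle x,y\rangle|\le\eta$.*

*(b) There are a window $\psi$ of length $4\pi\eta^{-1/4}$ and a number $m\in[1/2,1]$ such that the functions $G_z:=F^\psi_{x_{z/\sqrt m}}$ satisfy $|\langle G_z,G_{z'}\rangle-e^{-\|z-z'\|^2}|\le\eta$ for all $z,z'\in\mathbb R^d$.*

*(c) There are windows $\psi,\chi$ of length $4\log(2/\eta)+1$ with $|\langle F_x^\psi,F_y^\chi\rangle-\langle x,y\rangle|\le\eta$.*

*The windows and $m$ depend only on $\eta$.*

*Proof.* (a) Take $\psi(u)=\sqrt{2/L}\sin(\pi u/L)$ on $[0,L]$. Then $\|\psi\|=1$ and $\|\psi'\|=\pi/L$, so

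$$
0\le1-\rho(t)=\tfrac12\|\psi-\psi(\cdot+t)\|^2\le\frac{\pi^2t^2}{2L^2}.
$$

The geometric mean is at most the logarithmic mean, which says $xy\log^2(x/y)\le(x-y)^2$ pointwise. By Lemma 1, the error is at most $2\pi^2\|x-y\|^2/L^2\le4\pi^2/L^2=\eta$.

(b) Here the leading error term only changes the bandwidth, so it can be cancelled. Take $\psi(u)=\sqrt{8/(3L)}\sin^2(\pi u/L)$ on $[0,L]$, so that $\|\psi\|=1$. Let $\xi$ have density $|\hat\psi|^2$, where $\hat\psi$ is the unitary Fourier transform. Then $\rho(t)=\mathbb E\,e^{i\xi t}$ and

$$
\mathbb E\,\xi^2=\|\psi'\|^2=\frac{4\pi^2}{3L^2},\qquad \mathbb E\,\xi^4=\|\psi''\|^2=\frac{16\pi^4}{3L^4}.
$$

The measure $x_\theta x_{\theta'}\,d\mu$ equals $e^{-\|\theta-\theta'\|^2/2}$ times $N(\theta+\theta',I)$. Under this Gaussian,

$$
2\log(x_\theta/x_{\theta'})=2\langle\omega-\theta-\theta',\theta-\theta'\rangle
$$

has law $N(0,4\|\theta-\theta'\|^2)$. Lemma 1 therefore gives

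$$
\langle F^\psi_{x_\theta},F^\psi_{x_{\theta'}}\rangle=\mathbb E\exp\!\big(-(\tfrac12+2\xi^2)\|\theta-\theta'\|^2\big).
$$

Put $m=\frac12+2\,\mathbb E\,\xi^2$, which lies in $[1/2,1]$ because $L\ge4\pi$. The variable $V=(\frac12+2\xi^2)/m$ satisfies $V\ge1/2$, $\mathbb EV=1$ and $\operatorname{Var}V\le16\,\mathbb E\,\xi^4$.

With $q=\|z-z'\|^2$, we have $\langle G_z,G_{z'}\rangle=\mathbb E\,e^{-Vq}$. For $v\ge1/2$, the second derivative of $v\mapsto e^{-vq}$ is at most $q^2e^{-q/2}<3$. Taylor's theorem at $v=1$ bounds the error by $\frac32\operatorname{Var}V\le128\pi^4/L^4\le\eta$.

(c) Let $T=2\log(2/\eta)$, and let $\psi,\chi$ be the indicators of $[T,T+1]$ and $[0,2T+1]$. Then $0\le\rho\le1$, with $\rho(t)=1$ for $|t|\le T$. Wherever $|2\log(x/y)|>T$, we have $xy\le e^{-T/2}(x^2+y^2)$. The error is at most $2e^{-T/2}=\eta$. ∎

**Bound on the curvature constant.** Once the features are bounded, FW selects few of them. This use of FW for sparse approximation follows Clarkson (2010).

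**Lemma 4.** *Let $a,b$ be random vectors in $[0,B]^n$, let $M=\mathbb E\,ab^T$, and let $k=\lceil2B^4\eta^{-2}\log(2n^2)\rceil$. There are $U,V\in\mathbb R_+^{n\times k}$ with $\|M-UV^T\|_{\max}\le2\eta$. If $a=b$, one can take $U=V$.*

*Proof.* Let $\mathcal D$ be the convex hull of the matrices $uv^T$ with $(u,v)$ in the support of the law of $(a,b)$. It is compact and contains $M$. With $\beta=\log(2n^2)/\eta$, set

$$
f(X)=\frac1\beta\log\sum_{i,j}2\cosh\big(\beta(X-M)_{ij}\big).
$$

Then $f(X)\ge\|X-M\|_{\max}$ and $f(M)=\eta$. The second derivative in direction $E$ is $\beta$ times the variance of a random variable taking values $\pm E_{ij}$. Thus $f$ is convex and $C_f\le\beta B^4$.

By (3), $f(X_k)\le2\eta$. Write $X_k=\sum_{h=1}^k\alpha_hu_hv_h^T$, and take $\sqrt{\alpha_h}\,u_h$ and $\sqrt{\alpha_h}\,v_h$ as the columns of $U$ and $V$. ∎

**Theorem 1.** *For small $\varepsilon$ and every $n\ge2$:*

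*(a) $k_\varepsilon(P)\le\exp(C\varepsilon^{-1/2})\log n$ for all $P\in\mathcal P_n$;*

*(b) $k_\varepsilon(P)\le\exp(C\varepsilon^{-1/4})\log n$ for all $P\in\mathcal G_n$;*

*(c) $r_\varepsilon(P)\le C\varepsilon^{-20}\log n$ for all $P\in\mathcal P_n$.*

*Algorithm 1 attains these bounds with probability at least $1-n^{-6}$.*

*Proof.* Put $\eta=\varepsilon/4$ and apply Lemmas 3, 2 and 4 in that order. The errors sum to $4\eta$. Since $B^2=2e^{2L}/\eta$, the dimension is

$$
k=\lceil8e^{4L}\eta^{-4}\log(2n^2)\rceil .
$$

The three values of $L$ give the three bounds.

The inner products produced by Algorithm 1 average $k$ independent copies of $ab^T$. By Hoeffding's inequality, a given entry deviates from its mean by more than $\eta$ with probability at most $2e^{-2k\eta^2/B^4}\le2(2n^2)^{-4}$. A union bound completes the proof. ∎

## 4 TWO FAILURE CASES OF POLYNOMIAL DEPENDENCE ON ACCURACY

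We now show that both exponents in Theorem 1(a,b) are optimal. We construct two matrices that have no representation with small $B$, and then convert this into a bound on the dimension.

### 4.1 A BINARY TREE

For each node $v$ of the complete binary tree of depth $h$, let $x_v$ be the indicator of the leaves below $v$, normalized to unit length. Let $P^{(h)}$ be the Gram matrix. If $v_0,v_1$ are the children of $v$, then

$$
\langle x_{v_0},x_{v_1}\rangle=0,\qquad x_v=(x_{v_0}+x_{v_1})/\sqrt2 . \tag{5}
$$

Orthogonal nonnegative vectors have disjoint supports, so (5) forces one bit of entropy per level. We show that this survives approximation. Entropy plays a similar role in lower bounds for coherent state exchange (Leung et al., 2013) and for dimension reduction in $\ell_1$ (Regev, 2013).

**Lemma 5.** *If $P^{(h)}$ has a $(B,\delta)$-representation with $B\ge1$ and $0<\delta\le10^{-5}$, then*

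$$
\log B\ge\min\left\{\frac{h-1}{6},\ \frac1{400\sqrt\delta}\right\}.
$$

*Proof.* Assume $\log B\le1/(400\sqrt\delta)$. Put $\phi(t)=t^2\log t^2$, with $\phi(0)=0$, and $S(a)=\mathbb E\,\phi(a)$. Let $g$ represent a node, let $a,b$ represent its children, and set $m=\sqrt{(a^2+b^2)/2}$.

By (5), $\|g-(a+b)/\sqrt2\|\le(1+\sqrt2)\sqrt\delta$. Pointwise,

$$
\big((a+b)/\sqrt2-m\big)^2\le(a+b)^2/2-m^2=ab .
$$

Since $\mathbb E\,ab\le\delta$, we get $\|g-m\|\le4\sqrt\delta$. On $[0,B]$ we have $|\phi'(t)|\le(2+4\log B)t+2$. Also $\|\max(g,m)\|\le2$. By Cauchy-Schwarz,

$$
|S(g)-S(m)|\le\sqrt\delta\,(24+32\log B)\le0.16 .
$$

Where $m>0$, write $a^2=2m^2p$ and $b^2=2m^2q$, so that $p+q=1$. The inequality $\log(1+t)\le\sqrt t$ gives $-p\log p-q\log q\le2\sqrt{pq}$. Hence

$$
\frac{\phi(a)+\phi(b)}2-\phi(m)=m^2(\log2+p\log p+q\log q)\ge m^2\log2-ab .
$$

The right side has expectation at least $(1-\delta)\log2-\delta\ge0.69$. So one of the two children has $S$-value at least $S(g)+1/2$.

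Following such children from the root to a leaf increases $S$ by at least $h/2$. All values of $S$ lie in $[-1/e,\,3\log B]$, so $\log B\ge(h-1)/6$. ∎

### 4.2 THE GAUSSIAN KERNEL

In high dimension, a feature map for the Gaussian kernel is almost an eigenfunction of a diffusion operator. We show that a positive function with this property must range over many scales.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and define

$$
\mathcal A=\tfrac1d(\Delta-x\cdot\nabla),\qquad \Gamma(g,h)=\tfrac1d\nabla g\cdot\nabla h .
$$

We use three standard facts about this Ornstein-Uhlenbeck operator (Bakry et al., 2014). First, it is self-adjoint, with $\int g\,\mathcal Ah\,d\gamma=-\int\Gamma(g,h)\,d\gamma$. Second, its semigroup is $T_tg(x)=\mathbb E\,g(\varrho x+\sqrt{1-\varrho^2}\,Y)$, where $\varrho=e^{-t/d}$ and $Y\sim\gamma$. Third, it satisfies Bochner's formula

$$
\tfrac12\mathcal A\,\Gamma(g,g)-\Gamma(g,\mathcal Ag)=d^{-2}\big(|\nabla^2g|_F^2+|\nabla g|^2\big)\ge0 . \tag{6}
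$$

Below, functions also depend on a point $\omega$ of a probability space. Operators act on $x$, and norms use the product measure. As in the gradient estimates of Li and Yau (1986), we apply (6) to the logarithm of a positive function.

**Lemma 6.** *Let $u(x,\omega)>0$ be smooth in $x$, with each derivative bounded uniformly in $(x,\omega)$. Suppose $\sup u\le e^L\inf u$ with $L\ge1$, and $\|\mathcal Au+u\|\le\delta\|u\|$. Then $\delta\ge1/(22L^2)$.*

*Proof.* We may assume $\delta\le1/2$. Scale $u$ so that $\ell=\log u$ takes values in $[-L,0]$. Write $\mathbb E_*$ and $\|\cdot\|_*$ for the expectation and norm under the probability measure with density proportional to $u^2$. The operator $\mathcal Mg=\mathcal Ag+2\Gamma(\ell,g)$ satisfies

$$
\mathbb E_*[g\,\mathcal Mh]=-\mathbb E_*\Gamma(g,h).
$$

All functions below and their derivatives grow at most polynomially, so this identity applies to them. Define

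$$
G=\Gamma(\ell,\ell),\qquad r=\frac{\mathcal Au+u}{u}=\mathcal A\ell+G+1,\qquad D=\mathcal M\ell=r+G-1 .
$$

Then $\|r\|_*\le\delta$ and $\mathbb E_*D=0$. Consequently

$$
\tfrac12\le1-\mathbb E_*r=\mathbb E_*G=-\mathbb E_*[\ell D]\le L\|D\|_* . \tag{7}
$$

For an upper bound on $\|D\|_*$, substitute $\mathcal A\ell=r-G-1$ into (6). This gives $\frac12\mathcal MG\ge\Gamma(\ell,r)$. Multiply by $\ell\le0$ and take expectations:

$$
\tfrac12\mathbb E_*[\ell\,\mathcal MG]\le\mathbb E_*\Gamma(\ell^2/2,r)=-\mathbb E_*[r(\ell D+G)],
$$

where we used $\mathcal M(\ell^2/2)=\ell D+G$. On the left side,

$$
\mathbb E_*[\ell\,\mathcal MG]=\mathbb E_*[GD]=\|D\|_*^2-\mathbb E_*[rD].
$$

By (7), $\|G\|_*\le\|D\|_*+3/2\le(1+3L)\|D\|_*$. Therefore

$$
\|D\|_*^2\le\delta\big(\|D\|_*+2L\|D\|_*+2\|G\|_*\big)\le11\,\delta L\|D\|_* .
$$

Together with (7), this gives $1/(2L)\le11\delta L$. ∎

**Lemma 7.** *For small $\varepsilon$ and $d=\lceil1/\varepsilon\rceil$, the ball of radius $\sqrt d$ in $\mathbb R^d$ contains a set $Z$ of at most $(3\sqrt d/\varepsilon)^d$ points with the following property. Every $(B,7\varepsilon)$-representation of the Gaussian kernel matrix of $Z$ has $B\ge\exp(c\varepsilon^{-1/4})$.*

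*Proof.* Let $Z$ be an $\varepsilon$-net of the ball of the stated size, and let $(a_z)_{z\in Z}$ be a representation. Let $\pi(x)$ be a measurable choice of a nearest point of $Z$ to $x/\sqrt2$. Set $F(x,\omega)=a_{\pi(x)}(\omega)$.

For $x\sim\gamma$, Chebyshev's inequality shows that $x/\sqrt2$ lies outside the ball with probability at most $2/d$. The kernel is $1$-Lipschitz in each argument. So, for $t\in\{0,1,2\}$ and standard Gaussians $x,x'$ with correlation $e^{-t/d}$,

$$
\langle F,T_tF\rangle=\mathbb E\,e^{-\|x-x'\|^2/2}+O(\varepsilon)=(3-2e^{-t/d})^{-d/2}+O(\varepsilon)=e^{-t}+O(\varepsilon).
$$

Expanding the square gives $\|T_1F-e^{-1}F\|^2=O(\varepsilon)$. Also $\|T_1F\|\ge1/3$ for small $\varepsilon$.

For every $s\ge0$ we have $|1-s|e^{-s}\le e\,|e^{-s}-e^{-1}|$. The spectral theorem for $-\mathcal A$ then gives $\|(\mathcal A+1)T_1F\|=O(\sqrt\varepsilon)$.

Put $u=T_1F+\sqrt\varepsilon$. Its derivatives are uniformly bounded, because it is a Gaussian smoothing of a bounded function. It satisfies $\sqrt\varepsilon\le u\le B+\sqrt\varepsilon$ and $\|\mathcal Au+u\|=O(\sqrt\varepsilon)\|u\|$. Lemma 6 yields

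$$
1+\log(1+B/\sqrt\varepsilon)=\Omega(\varepsilon^{-1/4}).
$$

The claim follows, since $\log(1/\varepsilon)=o(\varepsilon^{-1/4})$. ∎

### 4.3 TIGHT BOUNDS ON THE DIMENSION

Many nearly orthogonal copies of a hard matrix supply the factor $\log n$.

**Lemma 8.** *Let $0<\varepsilon\le1$ and $B\ge2$. Suppose $P$ has unit diagonal and no $(B,7\varepsilon)$-representation. Let $Q$ have $N$ diagonal blocks equal to $P$, and all other entries in $[0,\varepsilon]$. Then*

$$
k_\varepsilon(Q)\ge\frac{B^2\log N}{2\log(5B^2/\sqrt\varepsilon)} .
$$

**Theorem 2.** *For small $\varepsilon$:*

*(a) if $n\ge\exp(C\varepsilon^{-1/2})$, some $P\in\mathcal P_n$ has $k_\varepsilon(P)\ge\exp(c\varepsilon^{-1/2})\log n$;*

*(b) if $n\ge\exp(C\varepsilon^{-1}\log(1/\varepsilon))$, some $P\in\mathcal G_n$ has $k_\varepsilon(P)\ge\exp(c\varepsilon^{-1/4})\log n$.*

*Proof.* For (a), take copies of the tree of depth $\lceil\varepsilon^{-1/2}\rceil$ on disjoint coordinates. For (b), take translates of $Z$ so far apart that all kernel values between different copies are at most $\varepsilon$.

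By Lemmas 5 and 7, a single copy has no $(B,7\varepsilon)$-representation, where $B=\exp(c\varepsilon^{-1/2})$ in (a), $B=\exp(c\varepsilon^{-1/4})$ in (b), and $c$ is small enough. If a copy has $m$ points, the assumption on $n$ ensures $n\ge4m^2$. Use $N=\lfloor n/m\rfloor\ge\sqrt n$ copies, and repeat points to reach $n$. For small $\varepsilon$, the bound in Lemma 8 is at least $B\log n$. ∎

## 5 CONSEQUENCES

**Distributions.** The squared Hellinger distance is $H^2(p,q)=1-\sum_j\sqrt{p_jq_j}$.

**Corollary 1.** *Let $\varepsilon$ be small and $n\ge\exp(C\varepsilon^{-1/2})$. Consider the least $k$ such that any $n$ distributions can be mapped to distributions on $k$ points while changing each $H^2$ by at most $\varepsilon$. Then $k=\exp(\Theta(\varepsilon^{-1/2}))\log n$. The lower bound also holds for maps that preserve each $H$ within a factor $1\pm\varepsilon$.*

*Proof.* Square roots identify distributions with nonnegative unit vectors. Normalizing the rows of $W$ in (1) raises the error to at most $2\varepsilon/(1-\varepsilon)$. Now apply Theorems 1(a) and 2(a). Finally, a factor $1\pm\varepsilon$ in $H$ changes $H^2$ by at most $3\varepsilon$. ∎

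Thus the dimension $O(\varepsilon^{-2}\log n)$ cannot be achieved on the whole simplex without rescaling distances.

**Kernels.** Consider random features $a_z\ge0$, with $a_za_{z'}$ as an estimator of $e^{-\|z-z'\|^2}$.

**Corollary 2.** *Let $\varepsilon$ be small. For every $d$ there are such features with bias at most $\varepsilon$ and variance at most $\exp(C\varepsilon^{-1/4})$ on all of $\mathbb R^d$. Conversely, let $d=\lceil1/\varepsilon\rceil$. Any such features with bias at most $\varepsilon$ on the ball of radius $\sqrt d$ have $\sup_z\operatorname{Var}(a_z^2)\ge\exp(c\varepsilon^{-1/4})$ on that ball. With two nonnegative families, an estimator $a_zb_{z'}$ achieves bias $\varepsilon$ and variance $\varepsilon^{-O(1)}$ on all of $\mathbb R^d$, for every $d$.*

*Proof.* The upper bounds follow from (2) and Lemmas 2 and 3. For the lower bound, let $M=\sup_z\mathbb E\,a_z^4$, which we may assume finite. Replace every value above $B=\sqrt{2M/\varepsilon}$ by $0$. This changes $\mathbb E\,a_za_{z'}$ by at most

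$$
\mathbb E[a_z^2;\,a_z>B]+\mathbb E[a_{z'}^2;\,a_{z'}>B]\le2M/B^2=\varepsilon .
$$

Lemma 7 now bounds $B$, and hence $M$, from below. Finally, $\sup_z\operatorname{Var}(a_z^2)\ge M-4$. ∎

**Factorization ranks.** Exact symmetric and asymmetric factorizations differ at most quadratically in size. Indeed, $k_0(P)\le r(r+1)/2$ for $r=\operatorname{rank}P\le r_0(P)$ (Hannah and Laffey, 1983). For approximate factorizations the gap is superpolynomial.

**Corollary 3.** *For every large $n$ there are $P\in\mathcal P_n$ and $\varepsilon=\Theta(\log^{-2}n)$ with $r_\varepsilon(P)\le(\log n)^{O(1)}$ and $k_\varepsilon(P)\ge n^{\Omega(1)}$.*

*Proof.* Take $\varepsilon=C^2/\log^2n$ in Theorems 1(c) and 2(a). ∎

## 6 CONCLUSION

Nonnegative vectors admit a nonnegative JL embedding in logarithmic dimension. The optimal factor in front of $\log n$ is $\exp(\Theta(\varepsilon^{-1/2}))$ in general and $\exp(\Theta(\varepsilon^{-1/4}))$ for the Gaussian kernel. This cost comes from requiring symmetry and nonnegativity together, since dropping either makes it polynomial. Our upper bounds control additive error. We have not determined whether $O_\varepsilon(\log n)$ dimensions can also preserve arbitrarily small Hellinger distances multiplicatively without rescaling, and we have not optimized the exponent in Theorem 1(c).

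## A MISSING PROOFS

**Proof of Lemma 2.** The bound on $a_F$ follows from $F\le1$. Let $m\le2e^L$ be the measure of the union of the two supports, and let $N$ be the number of points of $\Pi$ in this union. We split $\mathbb E\,a_Fa_{F'}$ according to $N$.

- The event $N=0$ contributes nothing.
- The event $N=1$ contributes exactly $e^{-\lambda m}\langle F,F'\rangle$. Since $\langle F,F'\rangle\le e^L$, this falls short of $\langle F,F'\rangle$ by at most $\lambda me^L\le\eta$.
- The event $N\ge2$ has probability at most $(\lambda m)^2/2$, and $a_Fa_{F'}\le1/\lambda$. Its contribution lies between $0$ and $\lambda m^2/2\le\eta$.

The two errors have opposite signs, so the total error is at most $\eta$. ∎

**Proof of Lemma 8.** Let $W\ge0$ have $k$ columns and satisfy $\|Q-WW^T\|_{\max}\le\varepsilon$. Call an entry *heavy* if it exceeds $B/\sqrt k$, and split each row into its heavy and light parts, $w=w^{\mathrm H}+w^{\mathrm L}$. Since $\|w\|^2\le2$, a row has at most $s:=2k/B^2\le k$ heavy entries.

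If one of $w_j,z_j$ is heavy, then $w_jz_j\le\max(w_j,z_j)^2\le(w_j^{\mathrm H})^2+(z_j^{\mathrm H})^2$. Hence, for any rows $w,z$,

$$
0\le\langle w,z\rangle-\langle w^{\mathrm L},z^{\mathrm L}\rangle\le\|w^{\mathrm H}\|^2+\|z^{\mathrm H}\|^2 .
$$

Suppose all rows of some block had $\|w^{\mathrm H}\|^2\le3\varepsilon$. With $J$ uniform on $\{1,\dots,k\}$, the variables $\sqrt k\,w^{\mathrm L}_J$ would be a $(B,7\varepsilon)$-representation of $P$. So we can choose from each block a row with $\|w^{\mathrm H}\|^2>3\varepsilon$. In particular, $t:=\lfloor s\rfloor\ge1$.

Chosen rows from different blocks satisfy $\langle w^{\mathrm H},z^{\mathrm H}\rangle\le\langle w,z\rangle\le2\varepsilon$, so $\|w^{\mathrm H}-z^{\mathrm H}\|^2>2\varepsilon$. We thus have $N$ vectors that are $t$-sparse, have norm at most $\sqrt2$, and are $\sqrt{2\varepsilon}$-separated. The volume bound for packings, applied in each $t$-dimensional coordinate subspace, gives

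$$
N\le\binom kt\left(\frac3{\sqrt\varepsilon}\right)^t\le\left(\frac{3ek}{t\sqrt\varepsilon}\right)^t\le\left(\frac{3ek}{s\sqrt\varepsilon}\right)^s\le\left(\frac{5B^2}{\sqrt\varepsilon}\right)^{2k/B^2}.
$$

The third inequality holds because the expression increases in $t$ for $t\le k$. Taking logarithms proves the claim. ∎
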